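# Lower bounds for learning Mealy machines with timers: sampled inputs and a second timer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a bound on its timer values, a Mealy machine with a single timer (MM1T) can be learned with polynomially many queries, however large these values are. We show that this fails when inputs, in experiments and in counterexamples, are confined to multiples of a period $P$. For targets with at most $(\log P)^2$ states and timer values below $2P$, every randomized learner with MM1T hypotheses needs $P^{\Omega(1/(\log\log P)^7)}$ queries or a hypothesis with that many states. A polynomial dependence on $P$ suffices. The same lower bound holds without sampling for targets with two timers, when hypotheses are Mealy machines with any number of timers. Both lower bounds are unconditional. Assuming pseudorandom functions in $\mathrm{NC}^1$, we also exclude polynomial-time learning in both settings for all efficiently evaluable hypotheses.

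## 1. Introduction

An active learning algorithm builds a model of a system by running experiments and by submitting hypotheses to a teacher, who refutes incorrect ones with counterexamples [1]. For real-time systems, the learner must also discover how the timing of events affects later behavior. This takes considerable effort already for timed automata with one clock [2,3].

Vaandrager, Ebrahimi and Bloem [4] showed that one *timer* causes little difficulty. They reduce the learning of Mealy machines with a single timer (MM1Ts) to the learning of ordinary Mealy machines. Given an upper bound on the timer values, their query bound is polynomial in the number of states, the number of inputs and the length of counterexamples, and does not depend on the timer values. Their learner has fine control over time: it supplies inputs immediately after timeouts, and detects resets by postponing an input for half a time unit.

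Bruyère et al. [5,6] extended the model and the algorithm to several timers. For a fixed number of timers, their number of symbolic queries is polynomial, provided that every run of the target is feasible under some timing. Other targets are covered through a zone construction, which may enlarge the machine.

Known lower bounds do not tell us whether fine control over time, or feasibility of all runs, is needed. The bounds for untimed Mealy machines are polynomial [7]. Timed automata with two clocks cannot be identified efficiently from examples [8], but the obstacle there is that distinguishing words may be exponentially long. Reachability for automata with arbitrarily many timers is PSPACE-complete [5], which by itself implies no query bound.

In this paper, we consider a learner that can supply inputs only at multiples of a period $P$, as happens when a system is accessed over a time-triggered bus. Unlike in the usual digital and sampled semantics of timed systems [9,10], timeouts still occur between ticks and are observed exactly. The teacher obeys the same restriction, so only behavior that the learner can provoke has to be learned.

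We construct MM1Ts with at most $(\log P)^2$ states on which such a learner needs $P^{\Omega(1/(\log\log P)^7)}$ queries, or an MM1T hypothesis of that size, although the counterexamples it receives until then have at most $(\log P)^2$ events (Theorem 1). The same bound holds with unrestricted input times for targets with two timers, one of them periodic, and hypotheses in the model of [6] (Theorem 2). Thus the polynomial bound of [4] does not extend to two timers, and the feasibility assumption of [6] cannot be dropped. Under a cryptographic assumption, other efficiently evaluable hypotheses do not allow polynomial time either (Theorem 3). For sampled MM1Ts we give an upper bound that is polynomial in $P$ (Theorem 4), so the exponent in Theorem 1 is optimal up to a factor $O((\log\log P)^7)$.

We use several known ideas. Haase et al. [11] represent a counter by the offset between two clocks, and Fearnley and Jurdziński [12] pack a stack of counters into one. Our teacher follows Angluin's method of approximate fingerprints [13], and our targets run the standard parity test for equality [14]. The main new ingredient is a system of constraints that can be checked with a counter of $s\cdot\mathrm{polylog}(s)$ bits. Its solutions can be classified by a random three-state program with error $2^{-s}$, but by no deterministic automaton with $2^s$ states.

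## 2. Mealy machines with a single timer and sampled inputs

We recall the model of [4]. All logarithms are binary.

**Definition 1.** An *MM1T* has a finite set $I$ of events, consisting of *inputs* and the symbol $\mathsf{timeout}$, a set of outputs, and a finite set of states. Each state is *on* or *off*, and the initial state is off. Each state has exactly one transition for each input. It also has one for $\mathsf{timeout}$ if it is on, and none otherwise. A transition $q\xrightarrow{i/o,v}q'$ carries an output $o$ and an update $v\in\mathbb N^{>0}\cup\{\bot\}$, subject to two conditions:

- if $v\ne\bot$, then $q'$ is on;
- if $q'$ is on, and $q$ is off or $i=\mathsf{timeout}$, then $v\neq\bot$.

The output *void* denotes silence and never labels a timeout.

*Timed semantics.* An update $v\ne\bot$ sets the timer to $v$. The update $\bot$ leaves it running if the target state is on. The timer decreases at unit rate and cannot pass zero, and a timeout can occur only at zero. The *timed word* of a run lists its events with their times and outputs. Updates are not visible.

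**Definition 2.** Let $P$ be a positive integer, and call its nonnegative multiples *ticks*. A run is *$P$-sampled* if every input occurs at a tick, at a moment when the timer value is not zero. Its timed word is a *$P$-sampled word* of the machine. We write $\mathcal M\approx_P\mathcal H$ if $\mathcal M$ and $\mathcal H$ have the same $P$-sampled words.

**Example 1.** Let $P=10$. Suppose that input $a$ sets the timer to 7 and input $b$ sets it to 9. After the timeout, the machine listens for an input during two time units. This receive window contains a tick after $b$, but not after $a$. In a longer run, whether a window contains a tick may depend on the sum of many earlier timer values.

*Remark.* Definition 2 lets a timeout at a tick precede the inputs at that tick. In sampled runs of our hard MM1Ts no timeout falls on a tick, so the lower bound does not rely on this convention. Any number of inputs may share a tick.

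## 3. Learning MM1Ts with sampled inputs

### 3.1. A MAT framework with sampling

We adapt the minimally adequate teacher (MAT) of [4]. In a *membership query*, the learner specifies inputs at ticks and a time at which the experiment ends. The teacher returns the resulting $P$-sampled word of the target $\mathcal M$. In an *equivalence query*, the learner submits an MM1T $\mathcal H$. The teacher answers 'yes' if $\mathcal M\approx_P\mathcal H$, and otherwise returns a $P$-sampled word of exactly one of the two machines. The learner's goal is to receive 'yes'.

**Definition 3.** A finite family of machines is *$(B,m)$-hard* if its members have correct teachers with the following property. For every randomized learner there is a member for which, with probability at least $1/2$, as long as the learner has posed at most $B$ queries and no hypothesis with more than $B$ states, every equivalence query is answered by a counterexample with at most $m$ events.

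The learner may know the family and use unlimited computation.

### 3.2. From equations to receive windows

A *system* over $w\in\{0,1\}^L$ is a nonempty set of nonconstant equations $a_0+\sum_{t=1}^L a_tw_t=0$ with integer coefficients satisfying $\sum_{t=0}^L|a_t|\le7$. The *span* of an equation is the smallest interval of positions that contains its variables. The *width* of the system is the largest number of equations whose spans share a position. We add unconstrained bits to make $L$ a power of two.

The next lemma checks a system with a single running sum. As in [12], digits are tested only when all more significant digits are tested too.

**Lemma 1.** *Let $E$ be a system of width $b$ over $L$ bits, and let $U=2\cdot16^{(1+\log L)b}$. There are integers $c_t(0),c_t(1)\in[-U,U]$ and $R_t\in[2,U]$, for $1\le t\le L$, such that the sums $D_t=\sum_{i\le t}c_i(w_i)$ satisfy:*

1. *if $w$ solves $E$, then $|D_t|\le R_t-2$ for all $t$;*
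2. *otherwise, there is a $t$ with $R_t+2\le|D_t|\le U$ and $|D_i|\le R_i-2$ for all $i<t$.*

**Proof.** For $0\le j\le\log L$, divide the positions into consecutive intervals of length $2^j$, called intervals of level $j$. Assign each equation to the smallest such interval containing its span. An interval receives at most $b$ equations, since all their spans contain the last position of its left half, or its only position if $j=0$. Give the equations of each interval of level $j$ distinct *digit indices* in
$$\{(\log L-j)b,\ \dots,\ (\log L-j+1)b-1\}.$$

At position $t$ with bit $\beta$, an equation contributes $a_t\beta$, plus $a_0$ if its span ends at $t$. Let $c_t(\beta)$ be the sum of these contributions, where that of an equation with index $i$ is multiplied by $4\cdot16^i$. Equations whose intervals contain $t$ have distinct indices. So $c_t(\beta)/4$ has a base-16 expansion with $(1+\log L)b$ digits in $[-7,7]$, and $|c_t(\beta)|\le U$.

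Let $2^j$ be the largest power of two dividing $t$. Put $i=(\log L-j)b$ and $R_t=2\cdot16^i$. Suppose that all equations whose intervals end before $t$ hold. They contribute zero to $D_t$, so $D_t/4$ also has an expansion as above, and $|D_t|\le U$. Its digits of index at least $i$ are the left-hand sides of the equations whose intervals end at $t$, or zero if unused. If these equations hold, then
$$|D_t|\le 4\cdot\tfrac7{15}(16^i-1)\le R_t-2.$$
If one fails, the leading digit has some index $i'\ge i$, and
$$|D_t|\ge4\bigl(16^{i'}-\tfrac7{15}(16^{i'}-1)\bigr)\ge R_t+2.$$
Both claims follow by induction on $t$. □

A *program* $\pi$ consists of a finite set $Z$, an element $z_0\in Z$, maps $\varphi_t:Z\times\{0,1\}\to Z$ for $1\le t\le L$, and a map $\psi:Z\to\{\mathit{accept},\mathit{reject}\}$. Its *verdict* on $w$ is $\pi(w)=\psi(z_L)$, where $z_t=\varphi_t(z_{t-1},w_t)$.

Fix $E$ and $P\ge8U$, and put $R_0=1$ and $D_0=0$. The MM1T $\mathcal M_\pi$ has inputs $\beta\in\{0,1\}$, initial state $\mathit{init}$, and the transitions
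$$
\begin{aligned}
\mathit{init}&\xrightarrow{\beta/\mathit{void},\ P-1}\mathit{sleep}_0(z_0),\\
\mathit{sleep}_t(z)&\xrightarrow{\mathsf{timeout}/\mathit{beep},\ 2R_t}\mathit{listen}_t(z)&&(0\le t\le L),\\
\mathit{listen}_{t-1}(z)&\xrightarrow{\beta/\mathit{void},\ \bot}\mathit{got}_t(z,\beta)&&(1\le t\le L),\\
\mathit{got}_t(z,\beta)&\xrightarrow{\mathsf{timeout}/\mathit{beep},\ P+c_t(\beta)-R_{t-1}-R_t}\mathit{sleep}_t(\varphi_t(z,\beta))&&(1\le t\le L),\\
\mathit{listen}_L(z)&\xrightarrow{\beta/\psi(z),\ \bot}\mathit{dead}.
\end{aligned}
$$
The off states are $\mathit{init}$ and $\mathit{dead}$. All remaining transitions lead to $\mathit{dead}$, with output *void* for inputs and *beep* for timeouts. The machine has $O(|Z|L)$ states, and its timer values are positive and below $2P$.

**Lemma 2.** *For each solution $w$ of $E$ and each verdict $o$ there is a timed word $\omega(w,o)$, independent of $\pi$ and with at most $4L+5$ events, such that:*

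1. *$\omega(w,o)$ is a $P$-sampled word of $\mathcal M_\pi$ iff $o=\pi(w)$.*
2. *The answer to a membership query either does not depend on $\pi$, or depends only on $\pi(w)$ for one solution $w$ that can be read off from the query.*
3. *For each hypothesis $\mathcal H$ with $n$ states there is a deterministic finite automaton (DFA) over $\{0,1\}$ with at most $n+1$ states such that, if solutions $w,w'$ lead to the same state, then $\omega(w,\mathit{accept})$ and $\omega(w',\mathit{reject})$ are not both timed words of $\mathcal H$.*

**Proof.** Suppose that the first input occurs at time $T$ and the next inputs are $w_1,w_2,\dots$. By induction, if $\mathit{listen}_t$ is entered, the timer that is then started is set to run over the interval
$$T+(t+1)P+[D_t-R_t,\ D_t+R_t].\tag{1}$$
We call this interval *window $t$*.

If $w$ is a solution, window $t$ contains the tick $T+(t+1)P$ in its interior. Supply the inputs $0,w_1,\dots,w_L,0$ at times $0,P,\dots,(L+1)P$. The resulting event sequence is
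$$0\ \mathsf{timeout}\ (w_1\ \mathsf{timeout}\ \mathsf{timeout})\cdots(w_L\ \mathsf{timeout}\ \mathsf{timeout})\ 0,$$
and the last output is $\pi(w)$. Let $\omega(w,o)$ be this timed word with $o$ as its last output. This proves the first claim.

For the second claim, note that only the value of the verdict depends on $\pi$. A verdict is issued only if every window receives an input, and it then equals $\pi(w)$, where $w$ consists of inputs number $2$ to $L+1$. Suppose that $w$ is not a solution, and take $t$ from Lemma 1(2). Window $t$ misses the tick $T+(t+1)P$ and lies within distance $2U\le P/4$ of it. It therefore contains no tick, and no verdict is issued.

For the third claim, take the states of $\mathcal H$ and a sink for undefined transitions. Start in the state reached by $0\ \mathsf{timeout}$, and read a bit $\beta$ by following $\beta\ \mathsf{timeout}\ \mathsf{timeout}$. The state reached on $w$ determines the last output in any run of $\mathcal H$ with the above event sequence. □

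### 3.3. A hard system of equations

**Lemma 3.** *Let $d\ge1$ and $s=2^d$. There are a system $E$ of width $O(sd^6)$ over $L=O(s^2d^6)$ bits, a verdict $f(w)$ for each solution $w$, and a random program $\pi$ with $|Z|=3$, such that:*

1. *$\Pr[\pi(w)\ne f(w)]\le2^{-s}$ for every solution $w$;*
2. *in every DFA with at most $2^s$ states, some solutions $w,w'$ with $f(w)\ne f(w')$ lead to the same state.*

A solution will contain $s$ pairs of strings, which are either all equal pairs or all unequal pairs. Repeating one pair $s$ times would not suffice, since a DFA could compare a different part in each copy. We therefore scramble the pairs by affine bijections, which a small DFA cannot remember. The rest of this subsection proves Lemma 3.

*Parameters.* Put $S=2^s$, $K=4S^4$ and $k=4d$. By Bertrand's postulate, there is a prime field $F$ with $K^{76d^2}\le|F|\le2K^{76d^2}$. Let $X=F^k$ and $N=|X|$. A field element takes $a=O(sd^2)$ bits, and a point of $X$ takes $\ell=ka$ bits.

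*Records.* Fix a NAND circuit whose input consists of four affine maps $g_1,g_2,g_1',g_2'$ of $X$ and three points $x,x_1,x_2$. It checks that all field elements are encoded in the range $0,\dots,|F|-1$, and that
$$g_j(x)=x_j,\qquad g_j'(x_j)=x\qquad(j=1,2).\tag{2}$$
This takes $O(k^2)$ field operations. Multiplication and division with remainder of $O(a)$-bit integers have circuits of size $O(a\log^2a)$ [15,16], so $O(sd^6)$ gates suffice.

A *record* lists the input bits of the circuit, the value of each gate, and one slack bit per gate. For a gate with arguments $u,v$, value $z$ and slack bit $e$, we impose $u+v+2z-e-2=0$. Given $u$ and $v$, this equation has a unique Boolean solution, in which $z$ is their NAND. A last equation requires the output to be 1.

*Blocks.* Every block has a *pair* of points. A block of height 0 consists of the encodings of two points, which form its pair. A block of height $h+1$ consists of two blocks of height $h$, followed by two records, with points $(x,x_1,x_2)$ and $(y,y_1,y_2)$. Its pair is $(x,y)$. Besides the equations of its four parts, we impose bitwise equalities stating that

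- the two records contain the same four maps, and
- the $j$th subblock has pair $(x_j,y_j)$, for $j=1,2$.

A block is *valid* if it satisfies its equations. Let $E$ be the system for a block of height $d$. Let $f(w)=\mathit{accept}$ iff the two points in the pair of this block coincide.

The length is $O(s^2d^6)$. Apart from the equalities that link records to subblocks, every equation lies within the two records of one block, so $O(sd^6)$ of their spans contain any given position. A position also lies in at most $d$ blocks of positive height, each with $4\ell$ linking equalities. Hence the width is $O(sd^6)$.

*The program.* By (2), in a valid block we have $x=y$ iff $x_j=y_j$, for each $j$. So the $s$ blocks of height 0 all have equal points if $f(w)=\mathit{accept}$, and all have unequal points otherwise. For each of them, choose $r\in\{0,1\}^\ell$ uniformly and independently. The program computes the parity $\langle r,x\rangle+\langle r,y\rangle \bmod 2$ of the two encodings, and accepts iff all $s$ parities vanish. It needs two states for the current parity and one to remember a failure. For unequal points each parity vanishes with probability $1/2$. This proves Lemma 3(1).

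*Kernels.* For Lemma 3(2), we track a weighted graph of unequal pairs that the DFA confuses with equal pairs. A *kernel* on a finite set is a symmetric real function $A(x,y)$. It acts on functions by $(Au)(x)=\mathbb E_yA(x,y)u(y)$, and we use the inner product $\langle u,v\rangle=\mathbb E_xu(x)v(x)$. Here points are drawn uniformly. The *mean* of $A$ is $\mathbb E_{x,y}A(x,y)$.

Below, $g=(g_1,g_2)$ consists of two independent, uniformly random affine bijections of $X$. The next lemma shows that scrambling keeps the negative eigenvalues of an entrywise product small.

**Lemma 4.** *Let $K^{-8d}\le\varepsilon\le K^{-8}$. Let $A_1,A_2$ be kernels on $X$ with values in $[0,K]$ and eigenvalues at least $-\varepsilon$. Put*
$$W_g(x,y)=A_1(g_1x,g_1y)\,A_2(g_2x,g_2y),$$
*and let $\eta_g\ge0$ be least such that all eigenvalues of $W_g$ are at least $-\eta_g$. Then $\mathbb E_g\eta_g\le K^7\varepsilon$.*

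**Proof.** Let $W=A_1\otimes A_2$, a kernel on $X^2$, and write $gx=(g_1x,g_2x)$. Then $W_g(x,y)=W(gx,gy)$. The eigenvalues of each $A_j$ lie in $[-\varepsilon,K]$. So the eigenvalues $\mu_i$ of $W$ are at least $-\theta$, where $\theta=K\varepsilon\le1$. Also $\sum_i\mu_i^2=\mathbb E\,W^2\le K^4$.

With orthonormal eigenfunctions $u_i$, put
$$W'(z,z')=\sum_{\mu_i>\theta}\mu_iu_i(z)u_i(z'),\qquad V=W-W'.$$
The kernel $W'$ is positive semidefinite, and
$$W'(z,z)\le\theta^{-1}\sum_i\mu_i^2u_i(z)^2=\theta^{-1}\mathbb E_{z'}W(z,z')^2\le K^4/\theta.$$
Hence $|W'|\le K^4/\theta$ and $|V|\le2K^4/\theta$ everywhere. The eigenvalues of $V$ lie in $[-\theta,\theta]$, so the operator $V^k$ has trace at most $\theta^{k-2}K^4$.

Let $V_g(x,y)=V(gx,gy)$. Since $W_g-V_g$ is positive semidefinite and $k$ is even,
$$\mathbb E_g\eta_g^k\le\mathbb E_g\operatorname{tr}V_g^k=\mathbb E_{g,x_1,\dots,x_k}\prod_{i=1}^kV(gx_i,gx_{i+1}),\tag{3}$$
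where $x_{k+1}=x_1$. If $(gx_1,\dots,gx_k)$ were uniform on $(X^2)^k$, the right-hand side would equal $\operatorname{tr}V^k$.

A uniform $k$-tuple in $F^k$ is affinely dependent with probability at most $\sum_{i=1}^{k-1}|F|^{i-1-k}\le1/|F|$. The affine group acts transitively on independent $k$-tuples. Let $\nu$ be the uniform distribution on pairs of such tuples. Then both the actual distribution of $(gx_1,\dots,gx_k)$ and the uniform one dominate $(1-2/|F|)\nu$. Thus (3) gives
$$\mathbb E_g\eta_g^k\le\theta^{k-2}K^4+\frac4{|F|}\Bigl(\frac{2K^4}{\theta}\Bigr)^k.$$
We have $4K^4/\theta^2\le K^{16d+3}\le K^{19d}$ and $|F|\ge(K^{19d})^k$. The last term is therefore at most $4(\theta/2)^k\le\theta^{k-2}K^4$. By Jensen's inequality and $\varepsilon^{-2/k}\le K^4$,
$$\mathbb E_g\eta_g\le(2K^4)^{1/k}\,\theta^{1-2/k}\le2K\cdot K\varepsilon\cdot K^4\le K^7\varepsilon.\qquad\square$$

Fix a DFA with at most $S$ states, and let $\varepsilon_h=K^{-8(d-h)}$.

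**Lemma 5.** *For every $0\le h\le d$ and every state $q$, there are a state $q'$ and a kernel $A$ on $X$ such that:*

1. *$A$ has values in $[0,K]$, zero diagonal, mean 1, and eigenvalues at least $-\varepsilon_h$;*
2. *if $A(x,y)>0$, then each of $(x,y)$ and $(x,x)$ is the pair of a valid block of height $h$ that leads from $q$ to $q'$.*

**Proof.** We use induction on $h$.

*Basis.* Color $x\in X$ by the two states reached from $q$ after reading its encoding once and twice. Some color class $Y$ has at least $N/S^2\ge2$ elements. Let $q'$ be the second state of its color. Every block with pair in $Y\times Y$ leads from $q$ to $q'$.

Let $A$ equal $N^2/(|Y|(|Y|-1))\le2S^4$ on pairs of distinct points of $Y$, and zero elsewhere. It has mean 1. It is obtained from a positive semidefinite kernel by deleting diagonal entries of size at most $K$. So its eigenvalues are at least $-K/N\ge-\varepsilon_0$.

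*Induction step.* Let $h<d$. Apply the induction hypothesis to $q$ to get $q_1,A_1$, and to $q_1$ to get $q_2,A_2$. Lemma 4 gives
$$\eta:=\mathbb E_g\eta_g\le\varepsilon_{h+1}/K\le1/(2S^2).$$

Let $\rho(g,x)$ be the valid record with maps $g_1,g_2,g_1^{-1},g_2^{-1}$ and points $x,g_1x,g_2x$. For fixed $g$, color $x$ by the two states reached from $q_2$ after reading $\rho(g,x)$ once and twice. For each of the at most $S^2$ colors $\gamma$, let $\chi_{g,\gamma}$ be the indicator of its class, and put
$$C_\gamma(x,y)=\mathbb E_g\bigl[\chi_{g,\gamma}(x)\,W_g(x,y)\,\chi_{g,\gamma}(y)\bigr].$$
This kernel is nonnegative and has zero diagonal. Its eigenvalues are at least $-\eta$, because
$$\langle u,C_\gamma u\rangle=\mathbb E_g\langle\chi_{g,\gamma}u,\,W_g(\chi_{g,\gamma}u)\rangle\ge-\eta\langle u,u\rangle.$$

For $x\ne y$, the pairs $(g_1x,g_1y)$ and $(g_2x,g_2y)$ are independent and uniform among pairs of distinct points. Hence $\mathbb E_gW_g(x,y)=(N/(N-1))^2$. It follows that $C_\gamma\le2$, and that the expected mean of $W_g$ is at least 1.

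The indicators $\chi_{g,\gamma}$ sum to 1, and so do their squared norms. The Cauchy–Schwarz inequality for the positive semidefinite operator $W_g+\eta_g\mathrm{Id}$ yields
$$\sum_\gamma\langle\chi_{g,\gamma},W_g\chi_{g,\gamma}\rangle+\eta_g\ \ge\ S^{-2}\langle1,W_g1\rangle.$$
Taking expectations, the means of the $C_\gamma$ sum to at least $S^{-2}-\eta\ge1/(2S^2)$. So some $C_\gamma$ has mean $\mu\ge1/(2S^4)=2/K$. Then $A=C_\gamma/\mu$ satisfies the first condition.

Let $q'$ be the second state of $\gamma$, and suppose $A(x,y)>0$. For some $g$, both points have color $\gamma$ and $W_g(x,y)>0$. By the induction hypothesis, two valid blocks with pairs $(g_1x,g_1y)$ and $(g_2x,g_2y)$ lead from $q$ via $q_1$ to $q_2$. Since the colors agree, $\rho(g,x)\rho(g,y)$ leads from $q_2$ to $q'$. Together these form a valid block with pair $(x,y)$. In the same way, the blocks with pairs $(g_jx,g_jx)$, followed by $\rho(g,x)\rho(g,x)$, form one with pair $(x,x)$. □

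Apply Lemma 5 with $h=d$ to the initial state. The kernel has mean 1 and zero diagonal, so $A(x,y)>0$ for some $x\ne y$. The two resulting blocks, padded with zeros, prove Lemma 3(2). □

### 3.4. Query complexity

**Theorem 1.** *There is a constant $\alpha>0$ such that, for all sufficiently large $P$, some family of MM1Ts with two inputs, four outputs, at most $(\log P)^2$ states and timer values below $2P$ is*
$$\bigl(P^{\alpha/(\log\log P)^7},\ (\log P)^2\bigr)\text{-hard}$$
*for $P$-sampled queries with MM1T hypotheses.*

**Proof.** Let $s=2^d$ be the largest power of two not exceeding $4\alpha\log P/(\log\log P)^7$. Take $E$, $f$ and $\pi$ from Lemma 3. In Lemma 1 we have $\log(8U)=O(sd^7)$, so $P\ge8U$ if $\alpha$ is small enough. The family consists of the machines $\mathcal M_\pi$. Since $L=o((\log P)^2)$, their sizes and the lengths of the words $\omega(w,o)$ are at most $(\log P)^2$ for large $P$. Put $B=2^{s-1}$, which is at least $P^{\alpha/(\log\log P)^7}$ for large $P$.

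By Lemmas 2(3) and 3(2), for each hypothesis $\mathcal H$ with at most $B$ states we can fix a solution $w_{\mathcal H}$ such that $\omega(w_{\mathcal H},f(w_{\mathcal H}))$ is not a timed word of $\mathcal H$. The teacher for $\mathcal M_\pi$ returns this word whenever $\pi(w_{\mathcal H})=f(w_{\mathcal H})$. By Lemma 2(1), it is then a correct counterexample. In all other cases the teacher gives any correct answer.

Fix the learner's random choices and consider the following reference interaction. Membership queries are answered as in Lemma 2(2), with $f(w)$ in place of $\pi(w)$. Each hypothesis $\mathcal H$ is answered by $\omega(w_{\mathcal H},f(w_{\mathcal H}))$. We stop after $B$ queries, or at the first hypothesis with more than $B$ states.

This interaction does not depend on $\pi$, and it evaluates $f$ on at most $B$ solutions. By Lemma 3(1), $\pi$ agrees with $f$ on all of them with probability at least $1-B2^{-s}=1/2$. In that case the real interaction coincides with the reference one up to the stopping point. By averaging, some fixed $\pi$ has this property with probability at least $1/2$ over the learner's choices. □

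The bound exceeds every polynomial in the size of the targets, even with their timer values written out in binary. With unrestricted input times, the same targets can be learned with $\mathrm{polylog}(P)$ queries [4].

## 4. From sampled inputs to two timers

We now allow inputs at arbitrary real times, in both kinds of queries, and use the Mealy machines with timers of [5,6]. Such a machine has a set of active timers in each state, initially empty, and an event $\mathsf{to}[x]$ for each timer $x$. A state and an event determine at most one transition. A transition may stop timers and may set at most one timer, to a positive integer. A $\mathsf{to}[x]$-transition may set only $x$. Simultaneous events may occur in any order. Timed words show timeouts without naming the timer, and equivalence means having the same timed words.

**Theorem 2.** *The statement of Theorem 1 also holds for targets with two timers and queries with unrestricted input times, where hypotheses are Mealy machines with any number of timers. One timer of each target is started once, with value $P$, and is afterwards set only by its own timeouts, again to $P$.*

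**Proof.** Call the timer of $\mathcal M_\pi$ $x$, and add a timer $y$. Add a new initial state, from which either input silently sets $y$ to $P$ and leads to $\mathit{init}$. Replace each transition from $\mathit{sleep}_t(z)$ to $\mathit{listen}_t(z)$ by
$$\mathit{sleep}_t(z)\xrightarrow{\mathsf{to}[x]/\mathit{beep},\ x:=2R_t}\mathit{open}_t(z)\xrightarrow{\mathsf{to}[y]/\mathit{beep},\ y:=P}\mathit{listen}_t(z).$$
All unspecified events lead to $\mathit{dead}$, where both timers are stopped. There are still $O(|Z|L)$ states. It suffices to prove Lemma 2 for these machines, with timed words in place of sampled words. The proof of Theorem 1 then applies unchanged.

For the first claim, supply the inputs $0,0,w_1,\dots,w_L,0$ at times
$$0,\ \tfrac14,\ P+\tfrac12,\ 2P+\tfrac12,\ \dots,\ (L+1)P+\tfrac12.$$
If $w$ is a solution, then by (1), window $t$ contains $(t+1)P+[-\frac34,\frac54]$. We obtain a word with $4L+5$ events,
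$$0\ 0\ \mathsf{to}[x]\ \mathsf{to}[y]\ \Bigl(\prod_{t=1}^L w_t\ \mathsf{to}[x]\ \mathsf{to}[x]\ \mathsf{to}[y]\Bigr)\ 0,\tag{4}$$
and last output $\pi(w)$. As before, $\omega(w,o)$ is this word with last output $o$.

For the second claim, let the teacher order simultaneous events by any rule independent of $\pi$. Consider a run that issues a verdict, with its first two inputs at times $T$ and $T+\xi$. For each $t$, the timeout of $y$ at time $T+(t+1)P$ lies in window $t$. This means $|D_t+\xi|\le R_t$. The case $t=0$ gives $0\le\xi\le1$. Hence $|D_t|\le R_t+1$ for all $t$, and by Lemma 1, inputs number $3$ to $L+2$ form a solution.

For the third claim, we must ensure that $\mathcal H$ gains no memory from the identity of an expiring timer. Each timeout occurs an integer time after the last input that set the same timer. In $\omega(w,o)$, all timeouts have fractional part $0$ or $\frac14$, and only the first and second input, respectively, have these fractional parts. Thus every run of $\mathcal H$ over $\omega(w,o)$ has the event sequence (4), with $y$ and $x$ replaced by the timers set by its first two transitions. These timers do not depend on $w$. If they do not exist, $\mathcal H$ has none of the words $\omega(w,o)$. Otherwise we build the DFA from (4) as in Lemma 2. □

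Theorem 2 is consistent with the polynomial bound of [6], since our targets have infeasible runs, such as those that issue a verdict on a nonsolution.

## 5. Other representations of hypotheses

A learner might avoid large machines by using, say, circuits as hypotheses. Call a representation *evaluable* if membership of a timed word with rational times can be decided in polynomial time. A *polynomial-time learner* receives 'yes' with probability at least $1/2$. At every moment, its running time is polynomial in the size of the target, in $\log P$, and in the size of the longest counterexample so far, with numbers in binary.

A *pseudorandom function in $\mathrm{NC}^1$* is a keyed family of functions $G_\kappa:\{0,1\}^a\to\{0,1\}$, each with a fan-in-two circuit of depth $O(\log a)$, that no probabilistic polynomial-time oracle algorithm distinguishes from a random function with nonnegligible advantage. See [17] for constructions from standard assumptions. The following proof combines Lemma 2 with the repetition of inputs used in hardness results for learning DFAs from examples [18,19].

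**Theorem 3.** *If pseudorandom functions in $\mathrm{NC}^1$ exist, then there is no polynomial-time learner with evaluable hypotheses for MM1Ts with sampled inputs, nor for machines with two timers and unrestricted input times.*

**Proof.** By Barrington's theorem [20], $G_\kappa$ has a branching program of width 5 and length $r=\mathrm{poly}(a)$, in which each instruction reads one input bit. By padding, $r$ does not depend on $\kappa$. Let the $i$th instruction read its bit from the $i$th copy of the input. This gives a program $\pi$ with $|Z|=5$ and $\pi(x^r)=G_\kappa(x)$, where we identify verdicts with bits and ignore padding. Let $E$ state that consecutive copies agree. Its width is at most $a+1$, so $P=8U$ has $O(a\log a)$ bits.

Given an oracle $G$, simulate the learner up to its time bound for $\mathcal M_\pi$ and counterexamples of the form $\omega(w,o)$. By Lemma 2(2), each membership query can be answered with at most one oracle call. For a hypothesis $\mathcal H$, draw $a$ independent uniform strings $x$. For each, test that $\mathcal H$ contains $\omega(x^r,G(x))$ and does not contain $\omega(x^r,1-G(x))$. If a test fails, return the offending word as a counterexample. If all succeed, output 1. Output 0 if the simulation ends otherwise.

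If $G=G_\kappa$, all answers are correct and a correct hypothesis passes, so we output 1 with probability at least $1/2$. If $G$ is random, then except with negligible probability no test string was queried before. Each test on a fresh string succeeds with probability at most $1/2$, so we output 1 with negligible probability. This contradicts pseudorandomness. For two timers, use the machines of Theorem 2. □

## 6. Using a Mealy machine learner with sampled inputs

Finally, we adapt the reduction of [4] to show that a polynomial dependence on $P$ suffices. As there, $\mathsf{Mealy}(\mathcal M)$ is the Mealy machine that outputs $(o,v)$ on each transition of $\mathcal M$, and has a timeout self-loop with output $\mathsf{nil}$ in each off state.

**Theorem 4.** *Given $P$ and an upper bound $\Delta$ on the timer values, an MM1T $\mathcal M$ with $n$ states can be learned up to $\approx_P$ with $\mathrm{poly}(|I|,n,m,P)$ sampled queries, where $m$ bounds the number of events in a counterexample. All hypotheses are MM1Ts with at most $3Pn$ states.*

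**Proof.** After an event that leaves the timer on, define the *slack* as the expiry time minus the first tick at or after that event. It is an integer greater than $-P$. For such an integer $e$, let $[e]=e$ if $e\le2P$. Otherwise let $[e]$ be the number in $(P,2P]$ congruent to $e$ modulo $P$.

We define an MM1T $\mathcal M^P$. Its off states and initial state are those of $\mathcal M$. Its on states are the pairs $(q,e)$ with $q$ on and $-P<e\le2P$. If $e\le0$, inputs are silent self-loops with update $\bot$. All other transitions copy a transition $q\xrightarrow{i/o,v}q'$ of $\mathcal M$, with the following changes when $q'$ is on:

- an input with $v\ne\bot$ leads to $(q',[v])$;
- an input with $v=\bot$ leads to $(q',e)$, and its update becomes $e$ if $e\le P$;
- a timeout leads to $(q',[v-((-e)\bmod P)])$.

By induction along a sampled run, both machines have the same timer value, and $e$ is congruent to the slack modulo $P$ and equal to it when $e\le P$. Indeed, if $e\le0$, no input can precede the timeout. If $1\le e\le P$, an input can occur only at the first tick, when the timer already has value $e$. Thus $\mathcal M^P\approx_P\mathcal M$.

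We run a learner for $\mathsf{Mealy}(\mathcal M^P)$, such as TTT [21], which poses polynomially many queries of polynomial length and no hypothesis larger than its target.

*Membership queries.* We determine the transitions along a word one at a time. To reach the current state, we supply each input at the first possible tick, and omit the added self-loops. In this run the slack $e^*$ is known from the earlier updates, and $e=[e^*]$. The added self-loops need no experiment. For a timeout, or an input in an off state or with $1\le e\le P$, the transition sets the timer or leaves it off. We observe its output and wait $\Delta$ to determine the update and whether the timer is on. For an input with $e>P$, we perform this experiment twice, with the input at the first and at the second tick. If the timer stays on, the next timeout occurs at the same absolute time in both experiments iff the update is $\bot$. Otherwise its delay gives the update.

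*Equivalence queries.* Let $\mathcal N$ be a Mealy hypothesis with all states reachable. For a shortest access word $u$ of each state and each $i\in I$, compare $\mathcal N$ with the target on $u\,\mathsf{timeout}$, $u\,i$ and $u\,i\,\mathsf{timeout}$. Return any disagreement as a counterexample.

If there is none, declare the states with a $\mathsf{nil}$-transition off and delete these transitions. The result $\mathcal H$ is an MM1T: its initial state is off, and each transition agrees with one of $\mathcal M^P$ in its label and in whether its source and target are on. Submit $\mathcal H$, and stop if the answer is 'yes'.

Otherwise, let $\sigma$ be the event sequence of the counterexample. Compare $\mathcal N$ with the target on $\sigma'$ and $\sigma'\,\mathsf{timeout}$ for all prefixes $\sigma'$ of $\sigma$. Suppose that all comparisons agree. Then either neither $\mathcal H$ nor $\mathcal M^P$ can follow $\sigma$, or both follow it with the same outputs, updates and on/off pattern. The counterexample would then be a sampled word of both machines or of neither. So some comparison yields a counterexample to $\mathcal N$, of length at most $m+1$. □

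## 7. Conclusion & future work

The query bound of [4], which is independent of the timer values, depends both on having one timer and on fine control over input times. For sampled MM1Ts with $(\log P)^2$ states and equally short counterexamples, the worst-case cost in queries and hypothesis size lies between $P^{\Omega(1/(\log\log P)^7)}$ and $P^{O(1)}$. A periodic second timer gives the same lower bound without sampling.

We do not know whether the lower bound can be raised to $P^{\Omega(1)}$, and we have not optimized the power 7. In terms of the number $n$ of states, our construction gives $2^{\Omega(\sqrt n/\log^3n)}$. Targets that reuse states might give a larger exponent.

Our targets rely on exact timing. It would be useful to know whether efficient learning becomes possible again when the behavior of the target is insensitive to perturbations by a fixed fraction of the period.
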